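# Federated Learning With Malicious Clients and Permutation-Invariant Servers Can Require Superpolynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Many defenses in federated learning (FL), including the detector in the Ada-PPFL scheme of Le et al., inspect each round's updates without regard to who sent them. In this paper, we bound what any such permutation-invariant server can achieve, even with unlimited memory and computation. The benign clients report gradients of smooth, strongly convex losses with condition number κ and a common minimizer, and a fraction α < 1/2 of the clients is malicious. For N ≥ κ³ clients in dimension d ≥ κ⁴, we prove that halving the distance to the minimizer takes Ω(1/N)·exp(Ω(min{α²κ/ln²κ, √κ})) rounds in the worst case. The bound holds for exact gradients and for clipped, noised gradients. For exact gradients and N polynomial in κ, we match its exponent up to polylogarithmic factors. In this regime, as κ grows, any fixed malicious fraction forces exp(Ω(√κ)) rounds, whereas a server that knows the senders needs O(√κ ln κ). Moreover, within polynomially many rounds, no permutation-invariant detector improves the malicious fraction tolerated by plain averaging of normalized gradients by more than a factor O(ln^{3/2} κ).**

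***Index Terms*— Federated learning, poisoning attacks, anomaly detection, permutation invariance, lower bounds.**

## I. Introduction

Federated learning (FL) [2] trains a model from updates that clients compute on their own data. The server may try to learn that data, and some clients may try to corrupt the model. Le et al. [1] address both threats with Ada-PPFL. Its clients clip and perturb their updates to obtain differential privacy (DP). Its server runs a detector, DPAD, that clusters the current updates and keeps the largest cluster. The scheme assumes a benign majority, and [1] states an $O(1/T)$ convergence rate for smooth, strongly convex client losses.

That analysis takes the removal of harmful updates as given. We ask whether any detector of the same kind could justify this step. DPAD makes no use of the sender of an update, a property it shares with Krum [3], the geometric median [4] and the trimmed mean [5]. Following [6], we call such a server *permutation-invariant* (PI). Every server is PI if the uploads are shuffled in each round to protect the clients.

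The lower bounds that we know of leave this question open. 1) The error floor for PI servers in [6] is proportional to the gradient variance, so it vanishes for exact gradients. 2) The bounds in [7], [8] use benign clients whose disagreement makes the optimum unidentifiable. This cannot happen when their losses are strongly convex and share a minimizer. 3) The additional error in [9] is caused by the privacy constraint.

We remove all three obstacles. The gradients are exact, all benign losses have the same minimizer, and no noise is required. A server that knows the senders can then pick one client at random and minimize that client's loss. We show that a PI server may nevertheless need superpolynomially many rounds. The proof must overcome two challenges.

1) *A small minority has to hide what a large majority says.* Every benign gradient carries information about the minimizer, and the malicious clients cannot delete any of them. We give each client a few constraints of its own. At every model, almost all gradients are determined by these constraints and by public ones. The minimizer then affects which clients are benign, but not what they send.

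2) *The server can single out a client.* It can broadcast a model that satisfies one client's constraints, so that this client's gradient must reveal more. We arrange that the gradient reveals only the next branch of a secret path in a binary tree. It has few possible values, and the malicious clients submit all the others.

Table I compares the result with earlier bounds. Here $\alpha$ is the malicious fraction, $\mu$ the strong convexity parameter and $\kappa$ the condition number.

**TABLE I. Lower Bounds With Malicious Clients**

| Work | Servers | Cause | Conclusion |
|---|---|---|---|
| [6] | PI | gradient variance $\sigma^2$ | error $\Omega(\alpha\sigma^2/\mu)$ |
| [7] | all | heterogeneity $\zeta^2$ | error $\Omega(\alpha\zeta^2/\mu)$ |
| [8] | all | $(G,B)$-dissimilarity | breakdown at $1/(2+B^2)$ |
| [9] | all | DP | additional error terms |
| Theorem 1 | PI | conditioning alone | $\exp(\Omega(\sqrt\kappa))$ rounds for fixed $\alpha$ |

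Our contributions are as follows.

- With polynomially many clients and dimensions, we construct an attack that forces every PI server to use a number of rounds whose logarithm is $\min\{\alpha^2\kappa,\sqrt\kappa\}$, up to logarithmic factors and terms.
- For exact gradients, we give PI servers that attain this exponent up to logarithmic factors. Polynomial round complexity therefore ends near $\alpha=\kappa^{-1/2}$, and the exponent saturates near $\alpha=\kappa^{-1/4}$.
- We apply the bound to Ada-PPFL with short local steps and without its replacement step, for every detector that ignores the senders.

Section II reviews related work, and Section III collects the tools. Section IV formulates the problem. Section V describes the attack and the matching servers, and Section VI states their guarantees. Section VII gives the consequences for Ada-PPFL, and Section VIII concludes.

## II. Related Work

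*Defenses and Their Limits:* The closest work is that of Karimireddy, He and Jaggi [6], who defined PI algorithms and proved the error floor in Table I. They avoid it by client momentum. Alistarh et al. [10] had earlier tracked each client over time. In our setting there is no error floor, and the cost of permutation invariance appears in the number of rounds.

*Common Minimizers:* Gupta and Vaidya [11] studied exact fault tolerance when the benign losses are redundant. Their norm filter tolerates a malicious fraction of order $1/\kappa$. Averaging normalized gradients is also a known defense [12]. Theorem 2(a) below is an elementary analysis of it, included as a benchmark.

*Privacy and Robustness:* Statistical trade-offs between the two are studied in [9], [13]. Li et al. [14] use DP noise to conceal backdoors. Boudou et al. [15] show that non-affine aggregation can destroy the monotonicity of convex gradients.

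*Oracle Lower Bounds:* We use several known devices. Maxima of affine functions with staggered offsets are due to Nemirovski [16], and their local smoothing follows Guzmán and Nemirovski [17]. Hiding a random set behind answers that rarely depend on it is standard for value oracles [18]. Singer and Vondrák [19] prove exponential bounds for convex optimization with erroneous oracles, whereas our server receives every benign gradient exactly. The set system in (5) is a random disperser [20].

## III. Preliminaries

*Ada-PPFL:* In a round of [1], each client makes $K=Eb$ local steps from the broadcast model, where $E$ is the number of epochs and $b$ the number of batches. It clips the accumulated gradient, updates the model and adds Gaussian noise. An optional replacement step resends the previous upload. We consider the update without replacement, which is the setting of [1, Theorem 2].

*Strongly Convex Losses:* All norms are Euclidean. Let $F$ be $\mu$-strongly convex and $L$-smooth with minimizer $\omega^*$, and let $\kappa=L/\mu$. Then
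$$\mu\|\omega-\omega^*\|\le\|\nabla F(\omega)\|\le L\|\omega-\omega^*\|. \tag{1}$$
By [21, Theorem 2.1.12] and the AM–GM inequality,
$$\langle\nabla F(\omega),\omega-\omega^*\rangle\ge\frac{\mu L\|\omega-\omega^*\|^2+\|\nabla F(\omega)\|^2}{\mu+L}\ge c_\kappa\|\nabla F(\omega)\|\,\|\omega-\omega^*\|, \tag{2}$$
where $c_\kappa=2\sqrt\kappa/(1+\kappa)\ge1/\sqrt\kappa$. Started at $0$, Nesterov's accelerated method uses $t$ gradients to produce a point $\omega_t$ with [22, Theorem 3.18]
$$\|\omega_t-\omega^*\|^2\le(1+\kappa)e^{-t/\sqrt\kappa}\|\omega^*\|^2. \tag{3}$$

*Smoothing:* For a finite convex function $G$ and $\lambda>0$, the Moreau envelope is
$$G^\lambda(\omega)=\min_p\Big\{G(p)+\frac{\|\omega-p\|^2}{2\lambda}\Big\}.$$
It is convex and $(1/\lambda)$-smooth, and
$$\nabla G^\lambda(\omega)=a\iff a\in\partial G(\omega-\lambda a). \tag{4}$$
Suppose that $G$ is the maximum of a compact family of affine functions, called *pieces*. Then $\partial G(p)$ is the convex hull of the slopes of the pieces that attain the maximum at $p$. See [23] for these facts.

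*Hoeffding's Inequality* [24]: Consider a sum of $s$ independent variables, each confined to an interval of length $h$. It falls at least $t$ below its mean with probability at most $\exp(-2t^2/(sh^2))$, and the same bound holds for the upper tail.

## IV. Problem Formulation

*System Model:* There are $N$ clients, and models lie in $\mathbb R^d$. Fix $K\ge1$. In each round the server broadcasts a model $\omega$ and a step size $\eta$ with $0\le K\eta\le1/L$. A benign client with loss $F_i$ computes
$$w_0=\omega,\qquad w_{j+1}=w_j-\eta\nabla F_i(w_j).$$
It uploads the *report* $(\nabla F_i(w_0),\dots,\nabla F_i(w_{K-1}))$. For $K=1$ this is the gradient at $\omega$.

*Definition 1:* A *PI server* receives in each round only the multiset of the $N$ reports. Its broadcasts and its output are arbitrary randomized functions of all multisets received so far.

*Threat Model:* A fixed set of at most $\alpha N$ clients is malicious, where $0<\alpha<1/2$. These clients collude, know the benign losses, and upload arbitrary reports, one each per round.

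*Assumptions:* 1) Every benign loss is $\mu$-strongly convex and $L$-smooth, as in [1, Assumptions 1 and 2]. 2) The benign losses have a common minimizer $\omega^*$ with $\|\omega^*\|\le R$. The server knows $\mu$, $L$, $R$ and $\alpha$.

*Goal:* The server *succeeds* if it outputs a model within distance $R/2$ of $\omega^*$. Let $T^*\ge1$ be the least number of rounds in which some PI server succeeds with probability at least $1/2$, on every instance and against every attack. By rescaling, $T^*$ depends only on $N,d,K,\alpha$ and $\kappa$.

## V. Design of the Attack and the Matching Servers

### A. Public Objects

Let $\kappa\ge2$, $N\ge\kappa^3$ and $d\ge\kappa^4$. With $c_0=10^{-10}$, set
$$D=\big\lfloor c_0\min\{\alpha^2\kappa/\ln^2\kappa,\ \sqrt\kappa\}\big\rfloor.$$
The attack is needed only when $D\ge7$, which we assume in its construction. Define
$$H=20480D^3,\qquad r=\lceil\log_2(24H/\alpha)\rceil,\qquad k=\big\lceil\max\{16r/\alpha,\sqrt D\}\big\rceil,$$
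$$m=8kD,\qquad \lambda=\frac1{32k},\qquad B=\sqrt{10D},\qquad \nu=\frac{\lambda}{16B^2}.$$
We rescale so that $\mu=\nu/(1-\lambda\nu)$, $L=\kappa\mu$ and $R=(1-\lambda\nu)B$. A model is written as $\omega=(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$.

*Tree:* Take the complete binary tree of depth $D$. A *node* is a vertex other than the root, and $|v|\in\{1,\dots,D\}$ is its depth. Each node has a unit vector $e_v\in\mathbb R^{d-m}$, and $|\langle e_v,e_{v'}\rangle|\le1/H$ for $v\ne v'$.

*Coordinate sets:* Let $n=N-\lfloor\alpha N/2\rfloor$. Each client $i\le n$ has a set $A_i\subseteq[m]$ with $1\le|A_i|\le r$. These sets satisfy
$$\#\{i:A_i\subseteq Z\}<\frac{\alpha N}{4H}\quad\text{for all }Z\subseteq[m]\text{ with }|Z|\le m/2. \tag{5}$$
Lemma 1 shows that the vectors and the sets exist.

*Public functions:* For $i\le n$, let $U_i$ be the maximum of the pieces in Table II.

**TABLE II. The Pieces of $U_i$**

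| Name | Piece | Index |
|---|---|---|
| client piece | $y_j$ | $j\in A_i$ |
| spread piece | $16\lambda-\langle q,y\rangle$ | $q\in[0,2/m]^m$, $\sum_jq_j=1$ |
| norm piece | $\lambda(\langle u,\omega\rangle-B)$ | $u$ in the unit ball |
| tree piece | $-\lambda(1+2\langle e_v,z\rangle)$ | all nodes $v$ |

The client pieces are all small only if $y$ is small on $A_i$. Some spread piece is large if $y$ is small on half of its coordinates. By (5), no model can therefore make many of the $U_i$ small at once.

Each node $v$ also has a *path piece*
$$P_v(\omega)=\lambda\Big(\frac12-\frac{|v|}{4D}-\langle e_v,z\rangle\Big).$$
Let $U_{i,v}$ be the maximum of $U_i$ and the path pieces of the nodes on the path from the root to $v$, including $v$. For a convex function $G$, write
$$F[G](\omega)=\frac\mu2\|\omega\|^2+G^\lambda(\omega).$$

### B. The Benign Losses

The secret has two independent parts. First, split $[m]$ into $8D$ blocks of size $k$. Let $y^*\in\{0,1\}^m$ have one uniformly placed $1$ in each block, independently across blocks. Second, choose a uniform leaf $\ell$, and let $z^*$ be the sum of the $D$ vectors $e_v$ on the path to $\ell$. Put $x^*=(y^*,z^*)$.

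Client $i$ is benign if $i\le n$ and $y^*$ vanishes on $A_i$. All other clients are malicious. A spread piece is *valid* if its value at $x^*$ is at most $0$.

For a benign client $i$, form $G_i$ from $U_{i,\ell}$ by deleting the invalid spread pieces and adding the *anchor piece*
$$P_*(\omega)=\nu\langle x^*,x^*-\omega\rangle.$$
The loss of this client is $F_i=F[G_i]$.

### C. The Attack

At a model $\omega=(y,z)$, an index $i\le n$ is *exposed* if $U_i(\omega)<8\lambda$. A node $v$ is *heavy* if $|\langle e_v,z\rangle|>1/(16D)$, and *light* otherwise. Let $W(\omega)$ consist of the children of the root and the children of all heavy nodes.

**Algorithm 1** One Round of the Attack

```
Input: the broadcast (ω, η)
1  Λ ← empty list
2  for i = 1, ..., n do
3      if i is not exposed then
4          append the report of F[U_i] to Λ
5      else
6          for each v in W(ω), append the report of F[U_{i,v}] to Λ
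7  repeat the first entry until Λ has N entries
8  if the benign reports form a sub-multiset of Λ then
9      the malicious clients upload the remaining entries of Λ
10 else they all upload the first entry of Λ
```

The list $\Lambda=\Lambda(\omega,\eta)$ does not depend on the secret. Whenever the test in Step 8 passes, the server receives a multiset that it could have computed itself.

### D. The Matching Servers

These servers use only the first vector of each report. Let $u_1,\dots,u_N$ be those vectors scaled to unit length, with zero left as zero, in lexicographic order. Let $\bar u$ be their mean. The *score* of a broadcast model is the $\lceil N/2\rceil$-th smallest norm of the unscaled vectors.

*Averaging:* Starting from $0$, repeat $\omega\leftarrow\omega-h\bar u$ with a fixed $h>0$.

*Reversal search:* A few malicious vectors can cancel the benign average only if one of them is strongly aligned with the error $\omega-\omega^*$. A long step along that vector then makes progress, so few such steps need to be guessed. There are $J=\lceil\log_2(2\kappa)\rceil$ phases. Phase $j\in\{0,\dots,J-1\}$ has radius $R_j=2^{-j}R$ and allows the moves
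$$\omega\leftarrow\omega-\frac{R_j}{8\sqrt\kappa}\bar u\ \ \text{(forward)},\qquad \omega\leftarrow\omega+\frac{R_j}{8\alpha\sqrt\kappa}u_i\ \ \text{(reverse, }i\in[N]).$$
A *plan* specifies for each phase a string of at most $64\kappa$ moves, of which at most $64\alpha^2\kappa$ are reverse moves. All plans start at $0$. The server broadcasts the endpoint of each plan once, in order of total length, and outputs the endpoint of least score.

*Accelerated search:* Run Nesterov's method for $\lceil3\sqrt\kappa\ln(2\kappa)\rceil$ steps, branching at each step over all $N$ received vectors. Broadcast all the endpoints and output the one of least score.

## VI. Theoretical Analysis

### A. Lower Bound

*Theorem 1:* In the model of Section IV, let $\kappa\ge2$, $N\ge\kappa^3$ and $d\ge\kappa^4$. Then
$$T^*\ \ge\ \frac1{16NK}\,2^{\,c_0\min\{\alpha^2\kappa/\ln^2\kappa,\ \sqrt\kappa\}},\qquad c_0=10^{-10}.$$
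This holds even if each malicious upload must be the report of some $\mu$-strongly convex, $L$-smooth loss, which may change between rounds.

### B. Upper Bounds

Let
$$\alpha_\kappa=\frac{c_\kappa}{1+c_\kappa}=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

*Theorem 2:* In the model of Section IV, let $\kappa\ge2$ and $N\ge2$. The following hold for all $d$ and $K$.

(a) If $\alpha<\alpha_\kappa$, averaging gives $T^*\le\lceil16/(\alpha_\kappa-\alpha)^2\rceil$.

(b) Reversal search gives $T^*\le(64\kappa N+1)^{(1+64\alpha^2\kappa)\lceil\log_2(2\kappa)\rceil}$.

(c) Accelerated search gives $T^*\le2N^{\lceil3\sqrt\kappa\ln(2\kappa)\rceil}$.

(d) A server that knows the senders succeeds with probability above $1/2$ in $\lceil\sqrt\kappa\ln(8\kappa)\rceil$ rounds.

Both theorems are proved in the Appendix. Taking logarithms gives the following.

*Corollary 1:* Fix $a\ge3$. Let $\kappa\ge3$, $\kappa^3\le N\le\kappa^a$, $K\le\kappa^a$ and $d\ge\kappa^4$. With $\Phi=\min\{\alpha^2\kappa,\sqrt\kappa\}$,
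$$\Omega\big(\Phi/\ln^2\kappa\big)-O(\ln\kappa)\ \le\ \ln T^*\ \le\ O\big((1+\Phi)\ln^2\kappa\big),$$
where the constants depend only on $a$. Moreover, as $\kappa\to\infty$:

1) If $\alpha\le\alpha_\kappa/2$, then $T^*=O(\kappa)$.
2) If $T^*=\kappa^{O(1)}$, then $\alpha=O(\alpha_\kappa\ln^{3/2}\kappa)$.
3) If $\alpha$ is fixed, then $T^*\ge\exp(\Omega(\sqrt\kappa))$.

### C. The Constant in the Averaging Bound

For a narrower class of servers, the threshold $\alpha_\kappa$ already appears in small examples. Call a deterministic map $\mathcal A$ from multisets of vectors to vectors *isotropic* if it commutes with orthogonal maps. Examples are the mean of clipped or normalized vectors, and the geometric median where it is unique.

*Theorem 3:* Let $N\ge3$, $d=N-1$, $K=1$ and $1/N\ge\alpha_\kappa$. There is an instance with quadratic losses, one malicious client and $\|\omega^*\|=R$ that has the following property. For every isotropic $\mathcal A$ and all step sizes $\eta_t$, the noise-free iteration $\omega\leftarrow\omega-\eta_t\mathcal A(\text{reports})$ started at $0$ never moves.

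*Proof:* Let $s_1,\dots,s_N$ be the unit vertices of a regular simplex centered at $0$, and put $\omega^*=Rs_N$. The hypothesis says that $c_\kappa\le1/(N-1)$. Hence some $\tau\in[1,\sqrt\kappa]$ satisfies $2\tau/(1+\tau^2)=1/(N-1)$.

The matrix $\operatorname{diag}(1/\tau,\tau)$ maps $(\tau,1)$ to $(1,\tau)$. These vectors have equal length, and the cosine of their angle is $1/(N-1)=\langle-s_N,s_i\rangle$ for $i<N$. So there is a symmetric matrix $M_i$ with spectrum in $[1/\tau,\tau]$ and $M_i(-s_N)=s_i$.

Give client $i<N$ the quadratic loss with Hessian $\sqrt{\mu L}\,M_i$ and minimizer $\omega^*$. At $0$ it reports $R\sqrt{\mu L}\,s_i$. The malicious client reports $R\sqrt{\mu L}\,s_N$. The aggregate is fixed by every symmetry of the simplex, so it is $0$. □

For example, one malicious client among three suffices when $\kappa\ge7+4\sqrt3\approx13.93$.

## VII. Consequences for Ada-PPFL

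Let $F$ be the average benign loss and $F^*$ its minimum.

*Corollary 2:* Under the conditions of Theorem 1, run Ada-PPFL without replacement and with $K\eta_t\le1/L$. Allow any clipping threshold and noise scale, and any detection and aggregation rule that ignores the senders. Suppose that
$$\mathbb E[F(\omega_T)]-F^*\le M\mu R^2/T$$
for all $T$, all instances satisfying the assumptions of Section IV, and all attacks. Then $\lceil16M\rceil$ is at least the bound of Theorem 1.

*Proof:* A PI server can sum each report, clip it and add the noise itself. This simulates Ada-PPFL against malicious clients that apply the same steps to their reports. Failure implies $F(\omega_T)-F^*>\mu R^2/8$. By Markov's inequality, this has probability at most $1/2$ at $T=\lceil16M\rceil$. □

Thus a benign majority cannot support an $O(1/T)$ guarantee with $M$ polynomial in $\kappa,N,d$ and $K$, whichever PI detector takes the place of DPAD. Verifying that clients clip and add noise correctly does not help, because the attackers do both.

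*Scope:* We have not optimized the constants, and Theorem 1 becomes informative only for very large $\kappa$. It makes no prediction about the 100-client experiments in [1]. It does not cover clients that carry state between rounds, as with replacement or momentum. Some limit on local training is necessary, since a client that minimizes its own loss can report $\omega^*$ directly. Finally, the upper bounds use exact gradients and give no DP guarantee.

## VIII. Conclusion

We studied servers that inspect updates without using their senders. For strongly convex losses with a common minimizer, exact gradients and the parameter range of Corollary 1, the logarithm of the round complexity is $\min\{\alpha^2\kappa,\sqrt\kappa\}$ up to logarithmic factors and terms. Within polynomially many rounds, better clustering therefore gains at most a polylogarithmic factor in tolerance over normalized averaging, while knowing the senders permits any malicious minority. It remains open how many consecutive rounds a server must be able to link in order to recover this tolerance.

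## Appendix

### A. Key Lemmas

The lemmas use the notation of Section V, with $D\ge7$.

*Lemma 1:* We have $1/(\lambda\nu)\le\kappa$, $\alpha N>4Hm$ and $d-m\ge5DH^2$. The vectors $e_v$ and the sets $A_i$ exist.

*Lemma 2:* Every benign loss is $\mu$-strongly convex and $L$-smooth. Its minimizer is $\omega^*=(1-\lambda\nu)x^*$, and $\|\omega^*\|\le R$. With probability at least $7/8$, at most $\alpha N$ clients are malicious.

*Lemma 3:* If some index is exposed at $\omega$, then fewer than $\alpha N/(4H)$ indices are exposed and fewer than $H$ nodes are heavy. For every broadcast, Steps 2–6 of Algorithm 1 produce at most $N$ entries.

*Lemma 4:* For each fixed broadcast $(\omega,\eta)$, the test in Step 8 fails with probability at most $2NK2^{-D}$ over the secret.

### B. Proof of Lemma 1

*Proof:* Since $D\ge7$, we have $\ln\kappa\ge1$ and $\alpha\ge\kappa^{-1/2}$. Together with $D\le c_0\sqrt\kappa$, this gives $24H/\alpha\le\kappa^2/2$, so $r\le3\ln\kappa$. Hence $k\le2\max\{48\ln\kappa/\alpha,\sqrt D\}$ and $k^2D\le9216c_0\kappa$. It follows that
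$$\frac1{\lambda\nu}=163840\,k^2D\le\kappa. \tag{6}$$
As $k^2\ge D$, we also have $163840D^2\le\kappa$. Using $1/\alpha\le k/16$,
$$4Hm/\alpha\le40960\,k^2D^4<\kappa^3\le N.$$
Similarly, $m\le\kappa$ and $5DH^2\le\kappa^4/2$, so $d-m\ge5DH^2$.

Draw the $e_v$ independently and uniformly from $\{\pm(d-m)^{-1/2}\}^{d-m}$. By Hoeffding's inequality, a given pair violates $|\langle e_v,e_{v'}\rangle|\le1/H$ with probability at most $2e^{-5D/2}$. There are fewer than $2^{2D+1}$ pairs, and $2^{2D+2}e^{-5D/2}<1$. So suitable vectors exist.

Form each $A_i$ from $r$ independent uniform elements of $[m]$. Let $X=\lceil\alpha N/(4H)\rceil$, so that $X>m$. If (5) fails, some $Z$ with $|Z|\le m/2$ contains $X$ of the sets. This has probability at most
$$2^m\binom NX2^{-rX}\le2^m\Big(\frac{4eH}{\alpha2^r}\Big)^X\le2^{m-X}<1.$$
So suitable sets exist. □

### C. Proof of Lemma 2

*Proof:* Every $F[G]$ is $\mu$-strongly convex. By (6), its smoothness constant is at most
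$$\mu+1/\lambda=\mu/(\lambda\nu)\le L. \tag{7}$$

We have $\|z^*\|^2\le D+D^2/H\le2D$, so $\|x^*\|\le B$. Also, $\langle e_v,z^*\rangle\ge-1/2$ for every node, and $\langle e_v,z^*\rangle\ge1/2$ for nodes on the path to $\ell$. Hence the norm, tree and path pieces of $G_i$ are at most $0$ at $x^*$. The same holds for its client and spread pieces by construction.

The anchor piece equals $0$ at $x^*$, so $-\nu x^*\in\partial G_i(x^*)$. Since $\omega^*+\lambda\nu x^*=x^*$, (4) gives
$$\nabla F_i(\omega^*)=\mu\omega^*-\nu x^*=0.$$

Each client $i\le n$ is malicious with probability at most $r/k\le\alpha/16$. By Markov's inequality, more than $\alpha N/2$ of them are malicious with probability at most $1/8$. There are at most $\alpha N/2$ other clients. □

### D. Proof of Lemma 3

*Proof:* If no index is exposed, the list has $n\le N$ entries. Suppose that some index is exposed, and let $Z=\{j:y_j<8\lambda\}$.

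If $|Z|\ge m/2$, the spread piece with $q$ uniform on $Z$ would exceed $8\lambda$, and no index would be exposed. Hence $|Z|<m/2$. Every exposed $i$ has $A_i\subseteq Z$, so (5) bounds the number of exposed indices.

The norm pieces give $\|z\|\le\|\omega\|<B+8\le2B$. Suppose that $H$ nodes are heavy, and add their vectors with the signs of $\langle e_v,z\rangle$. The sum has squared norm at most $2H$, and its inner product with $z$ exceeds $H/(16D)$. Thus $H/(16D)<2B\sqrt{2H}$. This means $H<20480D^3$, a contradiction.

Therefore $|W(\omega)|\le2H$, and the exposed indices contribute at most $\lfloor\alpha N/2\rfloor$ entries. The other indices contribute at most $n$. □

### E. Proof of Lemma 4

*Proof:* We show that, outside a rare event, each benign client produces one of the entries listed for its own index.

*1) The listed computations.* Consider an entry of $\Lambda$, computed from $G=U_i$ or $G=U_{i,v}$. Let $w_0,\dots,w_{K-1}$ be its local iterates, and put
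$$a_j=\nabla G^\lambda(w_j),\qquad p_j=w_j-\lambda a_j.$$
By (4), $a_j\in\partial G(p_j)$. None of these objects depends on the secret.

Every piece of $G$ has a slope of norm at most $1$, whose $z$-part has norm at most $2\lambda$. The same bounds hold for $a_j$. We have $w_{j+1}=(1-\eta\mu)w_j-\eta a_j$, and $K\eta\le1/L\le\lambda$ by (7). Consequently each $p_j$ has the form
$$p_j=\theta\omega-\Delta,\qquad1-\frac1\kappa\le\theta\le1,\qquad\|\Delta\|\le2\lambda,\qquad\|\Delta_z\|\le4\lambda^2. \tag{8}$$

Write $a_j$ as a convex combination of slopes of pieces that attain $G(p_j)$. A convex combination of such spread pieces is again a spread piece attaining $G(p_j)$. So we may use at most one spread piece, which we call the *witness*. Fix these representations independently of the secret. By Lemma 3, there are at most $NK$ witnesses.

*2) The rare event.* For fixed $q$, the quantity $\langle q,y^*\rangle$ is a sum of $8D$ independent variables in $[0,2/m]$. Its mean is $1/k=32\lambda$. By Hoeffding's inequality, a given spread piece is invalid with probability at most
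$$\exp\Big(-\frac{2(2k)^{-2}}{8D(2/m)^2}\Big)=e^{-D}.$$
If some index is exposed, Lemma 3 shows that $\ell$ is heavy with probability at most $H2^{-D}$. Lemma 1 gives $H\le N$. Hence, except with probability $2NK2^{-D}$, all witnesses are valid, and $\ell$ is light if any index is exposed. Assume this from now on.

*3) Two bounds on the secret pieces.* At every point $p$ and for every node $v$, the tree pieces give
$$P_v(p)\le\lambda+U_i(p)/2. \tag{9}$$
The norm pieces give
$$P_*(p)\le2\nu B^2+\nu B(\|p\|-B)\le\frac\lambda8+\frac{U_i(p)}{16B}. \tag{10}$$
In particular, if $G\ge U_i$ and $G(p)\ge3\lambda/16$, then $P_*(p)\le G(p)$.

Fix a benign client $i$. We now choose a listed function $G$ for index $i$ whose points $p_j$ satisfy
$$G_i(p_j)\le G(p_j)\quad\text{for all }j. \tag{11}$$

*4) The index is not exposed.* Take $G=U_i$. Some piece $\varphi$ of $U_i$ has $\varphi(\omega)\ge8\lambda$, and every piece has $\varphi(0)\ge-\lambda B$. By (6), $\kappa\ge8+B$. So (8) gives
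$$U_i(p_j)\ge\varphi(p_j)\ge8\lambda\theta-(1-\theta)\lambda B-2\lambda\ge2\lambda.$$
By (9) and (10), no path piece or anchor piece exceeds $U_i(p_j)$. This proves (11).

*5) The index is exposed.* Let $v$ be the shallowest node on the path to $\ell$ such that $v$ and all later nodes of the path are light. It exists because $\ell$ is light. Its parent is the root or is heavy, so $v\in W(\omega)$. Take $G=U_{i,v}$.

For every light node $v'$, (8) and $k^2\ge D$ give
$$|\langle e_{v'},(p_j)_z\rangle|\le\frac1{16D}+4\lambda^2\le\frac1{8D}.$$
The constant terms of the path pieces decrease by $\lambda/(4D)$ per level. Hence $P_{v'}(p_j)\le P_v(p_j)$ for all later nodes $v'$ of the path. Also,
$$G(p_j)\ge P_v(p_j)\ge\lambda\Big(\frac14-\frac1{8D}\Big)\ge\frac{3\lambda}{16},$$
so $P_*(p_j)\le G(p_j)$. All other pieces of $G_i$ are pieces of $G$. This proves (11).

*6) The reports agree.* In either case, the only pieces of $G$ that are missing from $G_i$ are invalid spread pieces. The witnesses are valid, so all pieces used to represent $a_j$ belong to $G_i$. They take the value $G(p_j)$ at $p_j$, and by (11) they attain $G_i(p_j)$. Thus $a_j\in\partial G_i(p_j)$, and (4) gives
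$$\nabla F_i(w_j)=\nabla F[G](w_j).$$
By induction on $j$, client $i$ has the same local iterates and the same report as this entry. Different clients use different entries, so the test passes. □

### F. Proof of Theorem 1

*Proof:* If $D\le6$, the claimed bound is at most $8/N\le1$. So let $D\ge7$, and consider a PI server that meets the goal in $T$ rounds. Run it on the random instance against Algorithm 1. By Lemma 2, it succeeds with probability at least $7/16$.

Now run the server with the same random choices, but answer every broadcast by $\Lambda(\omega,\eta)$. This *reference run* is independent of the secret. The two runs coincide unless Step 8 fails at one of the $T$ broadcasts of the reference run. By Lemma 4, they differ with probability at most $2NKT2^{-D}$.

It remains to bound the success probability of the reference output. Divide its $y$-part by $1-\lambda\nu$, and call the result $\hat y$. Success implies
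$$\|\hat y-y^*\|^2\le B^2/4\le4D,$$
whereas $\|y^*\|^2=8D$. Thus $\hat y\ne0$, and $u=\hat y/\|\hat y\|$ satisfies $|\langle u,y^*\rangle|\ge\sqrt{4D}$. For every fixed unit vector $u$,
$$\mathbb E|\langle u,y^*\rangle|\le\frac1k\sum_j|u_j|\le\frac{\sqrt m}{k}=\sqrt{8D/k}.$$
By Markov's inequality, the reference output succeeds with probability at most $\sqrt{2/k}$. This is at most $1/8$, since $k\ge32r\ge128$.

Therefore $7/16\le1/8+2NKT2^{-D}$, which gives $T\ge2^D/(8NK)$. The definition of $D$ yields the stated bound. Every malicious upload is the report of some $F[G]$, so (7) proves the last assertion. □

### G. Proof of Theorem 2

*Proof:* Write $\rho=\|\omega-\omega^*\|$ and, when $\rho>0$, $\xi=(\omega-\omega^*)/\rho$. Expanding the square shows that
$$\|u\|\le1,\quad\rho\langle u,\xi\rangle\ge h>0\quad\Longrightarrow\quad\|\omega-hu-\omega^*\|^2\le\rho^2-h^2. \tag{12}$$

(a) Let $g=\alpha_\kappa-\alpha$ and $h=gR/4$. By (2),
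$$\langle\bar u,\xi\rangle\ge(1-\alpha)c_\kappa-\alpha\ge g.$$
If $\rho\ge R/4$, a step lowers $\rho^2$ by at least $h^2$, by (12). If $\rho<R/4$, the next distance is at most $R/2$. Hence the iterates enter the ball of radius $R/2$ around $\omega^*$ within $\lceil16/g^2\rceil$ steps and stay there.

For (b) and (c), the benign majority and (1) place the score of every model in $[\mu\rho,L\rho]$. So it suffices to show that some endpoint is within $R/(2\kappa)$ of $\omega^*$.

(b) We build a suitable plan from the answers that the server actually receives. Suppose that phase $j$ starts with $\rho\le R_j$. While $\rho>R_j/2$, choose a move as follows.

If $\langle\bar u,\xi\rangle\ge1/(4\sqrt\kappa)$, make a forward move. By (12), it lowers $\rho^2$ by at least $R_j^2/(64\kappa)$.

Otherwise, note that the benign vectors contribute at least $1/(2\sqrt\kappa)$ to $\langle\bar u,\xi\rangle$, by (2). Some malicious vector must then satisfy $\langle-u_i,\xi\rangle>1/(4\alpha\sqrt\kappa)$. Make the reverse move with this vector. By (12), it lowers $\rho^2$ by at least $R_j^2/(64\alpha^2\kappa)$.

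The phase thus reaches $\rho\le R_j/2$ within $64\kappa$ moves, of which at most $64\alpha^2\kappa$ are reverse moves. After $J$ phases, $\rho\le R/(2\kappa)$.

A string is determined by its length and by the positions and indices of its reverse moves. Each phase therefore has at most $(64\kappa N+1)^{1+64\alpha^2\kappa}$ strings. The server uses one round per plan, which gives the bound.

(c) Let $t=\lceil3\sqrt\kappa\ln(2\kappa)\rceil$, and fix a benign client. One branch uses this client's gradient at every step. By (3), its endpoint is within $R/(2\kappa)$ of $\omega^*$. The search tree has at most $2N^t$ vertices, and each takes one round.

(d) Pick a uniformly random client and run Nesterov's method on its reports. This client is benign with probability above $1/2$, and then (3) gives the claim. □
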